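# Amortized Polynomial Preconditioning: Only Every $N$-th Eigenvalue Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function whose Hessian is bounded in terms of a curvature matrix $B$, available only through matrix-vector products. For every list of eigenvalues of $B$, with multiplicities, we determine the deterministic complexity of this problem up to one logarithmic factor. Let $N$ be the number of iterations needed with the ideal preconditioner $B^{-1}$. The complexity is $N$ times the least degree of a polynomial that preconditions *one out of every $N$ consecutive eigenvalues*. The other eigenvalues may be ignored, wherever they lie. The upper bound is attained by a Fast Gradient Method that keeps its Krylov subspaces and needs no spectral information except a lower bound on the smallest eigenvalue. It can improve the guarantee of the best polynomial preconditioner by a factor of almost $N$. The main tool is a new worst-case bound on the total cost of conjugate gradients for a sequence of right-hand sides.

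**Keywords:** convex optimization, preconditioning, accelerated methods, Krylov subspace recycling, lower complexity bounds

## 1 Introduction

**Motivation.** Suppose that the Hessian of a convex function $f$ lies between $\mu B$ and $LB$. If linear systems with $B$ could be solved for free, the Fast Gradient Method (FGM) would reach a given accuracy in a number of iterations $N$ independent of $B$. When we can only multiply by $B$, Doikov and Rodomanov [7] replace $B^{-1}$ with a polynomial in $B$. They either build it from elementary symmetric polynomials, or choose it at each step by minimizing over the Krylov subspace of the current gradient.

With both strategies, each iteration pays for the whole spectrum again. The best polynomial depends only on the *set* of eigenvalues, so a simple eigenvalue costs as much as one of huge multiplicity. However, the outlying eigenvalues that motivate [7] are few, and a method could learn their eigenvectors during the run. We therefore ask:

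*How does the cost of a whole run depend on the number of eigenvalues in each part of the spectrum?*

The answer is a simple rule. Sort the eigenvalues and keep every $N$-th one. Up to logarithms, the optimal average cost of an iteration is the degree of a good polynomial preconditioner for this thinned list.

**Related Work.** For one linear system, the worst case of the Conjugate Gradient Method is a polynomial approximation problem on the spectrum [11], and deterministic methods cannot do essentially better [12]. Recent lower bounds of this kind cover randomized methods [3, 6]. They concern a single system with eigenvalues in a given set, and they leave the multiplicities free.

Reusing Krylov subspaces for successive right-hand sides is a classical technique [2, 8, 10, 15]. Our Algorithm 1 is this technique with a particular stopping rule. The a priori bounds that we know for it and for related methods remove eigenvalues from the *ends* of the spectrum. Block conjugate gradients with $s$ vectors are insensitive to the $s-1$ smallest eigenvalues [14]. Nyström preconditioning [9] and randomized block methods [4] remove the largest ones. Such bounds do not exploit sparsely populated regions inside the spectrum (Example 3.6). We know of no earlier bound that is nearly tight for every list of eigenvalues.

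Our proofs borrow several ideas. Changing the roots of a residual polynomial is standard in the analysis of conjugate gradients [1, 18]. The harmonic sum in Lemma 3.2 was suggested by the Parreau–Widom sums of potential theory [5]. Algorithm 2 combines the Method of Similar Triangles [13] with error feedback [17]. The lower bound uses Nesterov's tridiagonal quadratic [13] and Nemirovski's rotation argument [12]. It delays each link of the chain, as is done in decentralized optimization [16].

**Contributions.**

| | Any spectrum | Example 3.5 | Example 3.6 |
|---|---|---|---|
| FGM without preconditioning | $N\sqrt{\lambda_1/\lambda_n}$ | $N\sqrt n$ | $Nt$ |
| FGM of [7] with the best polynomial | $ND_1$ | $N\sqrt n$ | $Nt$ |
| Algorithm 2 | $ND_N$ | $\sqrt{Nn}$ | $N+t$ |
| Lower bound | $ND_N$ | $\sqrt{Nn}$ | |

*Table 1. Total number of gradients and matrix-vector products, without constant and logarithmic factors. The numbers $D_s$ are defined in Section 3.*

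- We introduce the *amortized degrees* $D_1\ge D_2\ge\dots\ge D_n=1$ of a spectrum (Section 3).
- We prove that conjugate gradients with memory solve any $N$ adaptively chosen systems with $ND_N$ products in total, up to a logarithm (Theorem 4.2). This gives an accelerated method with the same cost and $O(N)$ gradients (Theorem 4.3).
- We prove that every deterministic method needs $\Omega(ND_N)$ queries, even if it knows all the eigenvalues (Theorems 5.1 and 5.2). The hard instance has exactly the prescribed dimension and multiplicities.

## 2 Notation and Assumptions

We consider the problem $f^\star=\min_{x\in\mathbb R^n}f(x)$ with starting point $x_0=0$. Let $B=B^\top\succ0$ have eigenvalues $\lambda=(\lambda_1,\dots,\lambda_n)$, where $\lambda_1\ge\dots\ge\lambda_n$. Eigenvalues are always counted with multiplicity. We write $\|x\|_B=\langle Bx,x\rangle^{1/2}$ and use $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes absolute constants, and arithmetic is exact. The problem class is the unconstrained one of [7].

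**Assumption 2.1.** The function $f$ has a minimizer $x^\star$ with $\|x^\star\|_B\le R$, and
$$\mu B\preceq\nabla^2f(x)\preceq LB\qquad\text{for all }x,$$
where $L>0$ and $L\ge2\mu\ge0$.

A *query* at $x$ returns either $(f(x),\nabla f(x))$ or $Bx$. The *complexity* $\mathcal C(\lambda)$ is the least number of queries with which a deterministic method can guarantee $f(x)-f^\star\le\epsilon$ for all such pairs $(f,B)$ with spectrum $\lambda$. The method may depend on $\lambda,L,\mu,R,\epsilon$. In particular, it may use the symmetric polynomial preconditioners of [7], whose coefficients are functions of $\lambda$.

We set
$$N=\Big\lceil\sqrt{LR^2/\epsilon}\,\Big\rceil\ \text{ if }\mu=0,\qquad N=\Big\lceil\sqrt{L/\mu}\,\ln(\mu R^2/\epsilon)\Big\rceil\ \text{ if }\mu>0. \tag{1}$$
In the second case we assume that $\epsilon\le\mu R^2/256$.

Our methods use a number $\ell\in(0,\lambda_n]$. It enters the bounds only through the logarithm of
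$$\rho_s=\lambda_{n-s+1}/\ell\ge1,$$
where $\lambda_{n-s+1}$ is the $s$-th *smallest* eigenvalue.

A *residual polynomial* is a real polynomial $q$ with $q(0)=1$. For $0<a\le b$, a rescaled Chebyshev polynomial gives a residual polynomial of degree $\lceil\sqrt{b/a}\,\rceil$ with $|q|\le\frac12$ on $[a,b]$.

## 3 Amortized Degree

### 3.1 Definition and Basic Properties

**Definition 3.1.** For $1\le s\le n$, the *amortized degree* $D_s=D_s(\lambda)$ is the least degree of a residual polynomial $q$ such that, among any $s$ consecutive eigenvalues, at least one satisfies $|q(\lambda_j)|\le\frac12$.

Clearly $n\ge D_1\ge\dots\ge D_n=1$.

The number $D_1$ describes polynomial preconditioning. Let $P=p(B)$ have degree $\tau$ and satisfy $\alpha B^{-1}\preceq P\preceq\beta B^{-1}$. The guarantee in [7] for FGM with this preconditioner is of order $N(\tau+1)\sqrt{\beta/\alpha}$ queries. Composing $xp(x)$ with the Chebyshev polynomial for $[\alpha,\beta]$ shows that
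$$D_1\le(\tau+1)\big\lceil\sqrt{\beta/\alpha}\,\big\rceil .$$
Conversely, if $q$ attains $D_1$, then $p(x)=(1-q(x))/x$ gives $\beta/\alpha\le3$. So the best such guarantee, over all polynomials of all degrees, is of order $ND_1$.

### 3.2 Approximation Quality

A polynomial that attains $D_s$ may be very large at the eigenvalues it ignores. These eigenvalues lie in at most $D_s+1$ intervals. The next lemma shows that a point in the $i$-th interval can be repaired at an average cost of $O(D_s/i)$ extra degrees, however large the polynomial is there.

**Lemma 3.2.** *Fix $s$, and let $D=D_s$ and $\rho=\rho_s$. There are disjoint open intervals $I_0,\dots,I_D$, possibly empty, each containing fewer than $s$ eigenvalues, with the following property. Let $\eta\in(0,1]$, and let $\Theta\subset[\ell,\infty)$ be a finite multiset with $\nu_i$ elements in $I_i$. Then some residual polynomial $\varphi$ of degree*
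$$d\le CD\Big[\ln\frac{2D\rho}{\eta}+\nu_0\ln(2\rho)+\sum_{i=1}^D\frac{\nu_i}{i}\Big] \tag{2}$$
*satisfies*
$$2(d+1)\,\theta\,\varphi(\theta)^2<\eta^2\ell\qquad\text{for all }\theta\in\Theta. \tag{3}$$

A first consequence is the thinning rule from the introduction.

**Corollary 3.3.** *With $\ell=\lambda_n$,*
$$D_s(\lambda)\le D_1(\lambda_s,\lambda_{2s},\lambda_{3s},\dots)\le CD_s\ln(2D_s\rho_s).$$

Indeed, any $s$ consecutive indices contain a multiple of $s$, which gives the first inequality. For the second, apply Lemma 3.2 to the thinned list with $\eta=\frac12$, noting that all $\nu_i\le1$.

The following examples are verified in Appendix A.7.

**Example 3.4 (large outliers).** For $0\le t\le n-s$,
$$D_s\le\lfloor t/s\rfloor+\Big\lceil\sqrt{\lambda_{t+1}/\lambda_{n-s+1}}\,\Big\rceil .$$
Thus $ND_N\le t+2N\sqrt{\lambda_{t+1}/\lambda_{n-N+1}}$. The $t$ largest eigenvalues are paid for once, as in deflation.

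**Example 3.5 (no gaps).** If the eigenvalues are $1,2,\dots,n$, then $\frac12\sqrt{n/s}\le D_s\le\lceil\sqrt{n/s}\,\rceil$.

**Example 3.6 (interior outliers).** Let $t\ge2$ and $\kappa=(2t+1)^2$. Take two arbitrarily large clusters of eigenvalues, in $[1,2]$ and in $[\kappa,2\kappa]$. Add, once each, the $t+1$ extremal points of the Chebyshev polynomial of degree $t$ on $[1,\kappa]$. Then
$$D_1>t,\qquad D_s\le C(1+t/s)\ln t .$$
No polynomial preconditioner improves the order $N\sqrt\kappa$. Removing eigenvalues from the ends does not reduce the order of the condition number until a cluster is exhausted. Nevertheless, $ND_N\le C(N+t)\ln t$.

## 4 Krylov Subspace Preconditioning with Memory

### 4.1 Conjugate Gradients for a Sequence of Systems

The Krylov method of [7] projects the ideal step onto a subspace that is rebuilt at every iteration. We use the same projection and keep the subspace.

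> **Algorithm 1.** $\mathrm{Solve}(b)$, with parameters $\ell$ and $\eta\in(0,1]$.
>
> *Memory*, empty before the first call: pairs $(p_i,w_i)$ with $w_i=Bp_i$ and $\langle w_i,p_j\rangle=\delta_{ij}$.
>
> 1. Set $h=\sum_i\langle p_i,b\rangle p_i$ and $r=b-\sum_i\langle p_i,b\rangle w_i$.
> 2. While $\|r\|^2>\eta^2\ell\,\langle b,h\rangle$:
>    - Compute $p=r-\sum_i\langle w_i,r\rangle p_i$ and $w=Bp$.
>    - Divide both vectors by $\langle w,p\rangle^{1/2}$ and add the pair to the memory.
>    - With $c=\langle p,r\rangle$, replace $h$ by $h+cp$ and $r$ by $r-cw$.
> 3. Return $(h,r)$.

Let $V$ be the span of the stored vectors $p_i$. At every test of the loop condition, $h$ is the $B$-orthogonal projection of $B^{-1}b$ onto $V$. Hence $r=b-Bh$ is orthogonal to $V$, and $\langle b,h\rangle=\|h\|_B^2$. Each pass of the loop makes one product, has $c>0$, and enlarges $V$ by the nonzero vector $r$. So all calls together make at most $n$ products. On exit,
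$$\|r\|_{B^{-1}}\le\eta\|h\|_B. \tag{4}$$

One call may be expensive. The next lemma shows that the obstacles met by different calls must share the eigenvalues of $B$.

**Lemma 4.1.** *Consider $K$ calls of Algorithm 1. To each call that makes $m\ge1$ products, we can attach a multiset $\Theta\subset[\lambda_n,\infty)$ of $m$ numbers, its* Ritz values, *so that:*

1. *No residual polynomial of degree $d<m$ satisfies (3) on $\Theta$.*
2. *In any open interval, the number of Ritz values of all calls together exceeds the number of eigenvalues of $B$ by at most $2K$.*

Since (2) is affine in the counts $\nu_i$, the two lemmas bound the total cost.

**Theorem 4.2.** *Let $K$ right-hand sides be given to Algorithm 1, each possibly depending on the earlier answers. Then, for every $1\le s\le n$, the total number of products is at most*
$$CD_s\Big[(K+s)\ln(2D_s\rho_s)+K\ln\frac1\eta\Big].$$

The algorithm does not use $s$ or $D_s$. Since $D_s\le n$, the logarithm stays bounded when the eigenvalues above $\lambda_{n-s+1}$ tend to infinity.

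### 4.2 Fast Gradient Method

Inexact solves can destroy acceleration. We avoid this by adding the residual of each system to the next right-hand side. A constant relative accuracy is then enough.

> **Algorithm 2.** Fast Gradient Method with Krylov memory.
>
> Set $v_0=x_0$, $e_0=0$ and $\eta=\frac14$. For $k=0,1,\dots$:
>
> 1. Set $a_{k+1}=\frac{k+1}{4L}$, $\gamma_k=\frac2{k+2}$ and $y_k=(1-\gamma_k)x_k+\gamma_kv_k$.
> 2. Compute $(h_k,e_{k+1})=\mathrm{Solve}\big(a_{k+1}\nabla f(y_k)+e_k\big)$.
> 3. Set $v_{k+1}=v_k-h_k$ and $x_{k+1}=y_k-\gamma_kh_k$.
>
> If $\mu>0$, restart from the current $x_k$ every $\lceil4\sqrt{L/\mu}\,\rceil$ iterations, keeping the memory of Algorithm 1.

**Theorem 4.3.** *Before the first restart, for $k\ge1$,*
$$f(x_k)-f^\star\le\frac{4L\|x_0-x^\star\|_B^2}{k(k+1)}. \tag{5}$$
*Algorithm 2 reaches accuracy $\epsilon$ with at most $8N$ gradients. If $N\le n$, it makes at most $CND_N\ln(2D_N\rho_N)$ products with $B$.*

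If $N>n$, the method makes fewer than $N$ products, so preconditioning does not change the order of its query count.

## 5 Lower Complexity Bounds

### 5.1 Bounds for a Prescribed Spectrum

Split the indices $1,\dots,n$ into residue classes modulo $s$. By Definition 3.1, a residual polynomial bounded by $\frac12$ on the eigenvalues of any one class has degree at least $D_s$. We turn each class into one link of a chain, and a method needs $\Omega(D_s)$ queries to cross each link.

**Theorem 5.1.** *Let $s\ge4$ be even, with $2s\le n$. Suppose that a deterministic method makes at most $T$ queries, where $2T+2<(\frac s2-1)D_s$. Then there are a matrix $B$ with spectrum $\lambda$ and a quadratic $f$ satisfying Assumption 2.1 for which the output $x$ satisfies*
$$f(x)-f^\star\ge\frac{LR^2}{8s^2}\ \text{ if }\mu=0,\qquad f(x)-f^\star\ge\frac{\mu R^2}{16}\,e^{-4s\sqrt{\mu/L}}\ \text{ if }\mu>0. \tag{6}$$

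Combining this with Theorem 4.3 gives our main result.

**Theorem 5.2.** *Let $N$ be given by (1), with $200\le N\le n$. For every spectrum $\lambda$,*
$$\boxed{\ \frac1{80}\,ND_N\ \le\ \mathcal C(\lambda)\ \le\ C\,ND_N\,\ln\Big(2D_N\frac{\lambda_{n-N+1}}{\lambda_n}\Big).\ }$$

The lower bound gives the exact order when all multiplicities are at least $N$. In that case $D_N=D_1$, and a fixed polynomial attains it. For some other spectra, the upper bound gives the exact order.

**Proposition 5.3.** *For all $N\ge200$ and $k\ge1$, there is a spectrum with $D_N=1$, $\lambda_{n-N+1}/\lambda_n=40^k$ and $\mathcal C(\lambda)\ge Nk/80$.*

### 5.2 Discussion

In [7], the complexity bound is a product of two independent factors, one for the nonlinearity and one for the curvature matrix. Theorem 5.2 shows that in the true complexity these factors interact. A harder nonlinear problem requires a longer run, and a longer run sees a thinner spectrum.

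The gain has a price in memory. After $T$ products and $K$ calls, Algorithm 1 stores $2T$ vectors and has used $O(n(T+1)(T+K))$ further arithmetic operations. The guarantee (4) remains valid if we erase the memory every $s$ calls. By Theorem 4.2, each block of $s$ iterations then needs $O(sD_s\ln(2D_s\rho_s))$ products and stored vectors. Thus $s$ interpolates between the best polynomial preconditioner and Theorem 5.2, up to logarithms.

Our results count queries in exact arithmetic, and we have not studied rounding errors. We do not know whether Theorem 5.1 extends to randomized methods, or which expression gives $\mathcal C(\lambda)$ up to an absolute constant.

## A Proofs

### A.1 Proof of Lemma 3.2

**The intervals.** Let $q(x)=\prod_{i=1}^D(1-\zeta_ix)$, with $\zeta_i\in\mathbb C$, attain $D_s$. Since $|1-\zeta_i\lambda_j|=\lambda_j|\lambda_j^{-1}-\zeta_i|$, projecting each $\zeta_i$ onto the segment $[\lambda_1^{-1},\lambda_n^{-1}]$ does not increase any $|q(\lambda_j)|$. So we may assume that
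$$q(x)=\prod_{i=1}^D\Big(1-\frac x{z_i}\Big),\qquad0<z_1\le\dots\le z_D .$$
Put $z_0=0$ and $z_{D+1}=\infty$, and define
$$I_i=\{x\in(z_i,z_{i+1}):|q(x)|>\tfrac12\},\qquad G=\{x>0:|q(x)|\le\tfrac12\}.$$
These sets partition $(0,\infty)$. The function $\ln|q|$ is concave on $(z_i,z_{i+1})$, so $I_i$ is an open interval. The eigenvalues in $I_i$ are consecutive, so by Definition 3.1 there are fewer than $s$ of them.

On $[0,z_1]$, the polynomial $q$ is a product of nonnegative decreasing affine functions. Hence it is decreasing and convex there. Thus $I_0=(0,x_*)$, where $x_*=\min G$, and
$$1-q(x)\ge\frac{x}{2x_*}\qquad(0\le x\le x_*). \tag{7}$$
One of the $s$ smallest eigenvalues lies in $G$, so $x_*\le\rho\ell$.

**Three kinds of factors.** All of the following are residual polynomials.

(a) Let $1\le j\le D$ and $y_1,\dots,y_j\ge z_j$. We claim that
$$\tilde q(x)=\prod_{i\le j}\Big(1-\frac x{y_i}\Big)\prod_{i>j}\Big(1-\frac x{z_i}\Big)$$
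satisfies $|\tilde q|\le1$ on $G$. If $0<x\le2z_j$, every factor has modulus at most $1$. If $x>2z_j$, then for $i\le j$,
$$|1-x/y_i|\le\max\{1,\ x/y_i-1\}\le x/z_j-1\le|1-x/z_i| ,$$
so $|\tilde q(x)|\le|q(x)|$. This proves the claim.

(b) For $\theta\in I_0$ with $\theta\ge\ell$, the polynomial $(q(x)-q(\theta))/(1-q(\theta))$ vanishes at $\theta$. By (7), its modulus on $G$ is at most $3x_*/\theta\le3\rho$.

(c) Let $\sigma=-q'(0)$, so that $\sigma\ge1/(2x_*)$ by (7). The polynomial $\psi(x)=(1-q(x))/(\sigma x)$ has degree $D-1$. On $G$ it satisfies $x\psi(x)^2\le9x_*^2/x\le9\rho\ell$.

**The product.** For each $j=1,2,4,\dots$ not exceeding $D$, consider the elements of $\Theta$ in the intervals $I_i$ with $j\le i<2j$. They all exceed $z_j$. Split them into groups of size $j$, padding the last group with copies of $z_j$. The number of groups is at most
$$1+\frac1j\sum_{j\le i<2j}\nu_i\le1+2\sum_{j\le i<2j}\frac{\nu_i}i .$$
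Take one factor (a) vanishing on each group, one factor (b) for each element of $\Theta$ in $I_0$, and the factor (c). The number of factors is
$$u\le2+\log_2D+\nu_0+2\sum_{i=1}^D\nu_i/i .$$
Let $\varphi$ be their product multiplied by $q^t$, where
$$t=u+\big\lceil\log_2\big(20D\rho(3\rho)^{2\nu_0}/\eta^2\big)\big\rceil .$$
Its degree satisfies $d+1=D(u+t)$. This gives (2), and also $d+1\le2Dt\le D2^t$. The polynomial $\varphi$ vanishes on $\Theta\setminus G$. On $G$,
$$2(d+1)\,x\varphi(x)^2\le2D2^t\cdot9\rho\ell\cdot(3\rho)^{2\nu_0}\cdot4^{-t}<\eta^2\ell .\qquad\square$$

### A.2 Proof of Lemma 4.1

**The Ritz values.** Fix a call with $m\ge1$ products, and let $V$ be the stored subspace at its start. Denote its residuals by $r_0,\dots,r_m$, and its new pairs and coefficients by $(p_i,w_i)$ and $c_i$, for $0\le i<m$. Thus $r_{i+1}=r_i-c_iw_i$.

Each residual is orthogonal to the current subspace, which contains all the earlier residuals of the call. Hence $r_0,\dots,r_m$ are orthogonal to each other and to $V$. After the call, the stored subspace is $V\oplus W$, where $W=\operatorname{span}\{r_0,\dots,r_{m-1}\}$ has dimension $m$.

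Let $\bar w_i$ be the orthogonal projection of $w_i$ onto $W$. Then
$$\bar w_i=w_i=\frac{r_i-r_{i+1}}{c_i}\quad(i\le m-2),\qquad\bar w_{m-1}=\frac{r_{m-1}}{c_{m-1}}. \tag{8}$$
Define the operator $J=\sum_{i<m}\bar w_i\bar w_i^\top$ on $W$, and let $\Theta$ be its spectrum.

For $x\in W$, put $x'=\sum_{i<m}\langle w_i,x\rangle p_i$. Expanding $x$ in the stored $B$-orthonormal basis of $V\oplus W$ gives $x-x'\in V$. Since $x\perp V$, it follows that $\|x'\|\ge\|x\|$. Therefore
$$\langle Jx,x\rangle=\sum_{i<m}\langle w_i,x\rangle^2=\|x'\|_B^2\ge\lambda_n\|x\|^2,$$
and $\Theta\subset[\lambda_n,\infty)$.

**Part 1.** The vectors $\bar w_i$ form a basis of $W$. By the definition of $J$, this basis is orthonormal for the inner product $\langle J^{-1}\cdot,\cdot\rangle$. By (8), $r_i=\sum_{j\ge i}c_j\bar w_j$ for $i<m$. In particular, $E:=\sum_jc_j^2=\|r_0\|_{J^{-1}}^2$.

For $i<m$, the bound $J\succeq\ell I$ and the loop condition give, respectively,
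$$\|r_i\|^2\ge\ell\sum_{j\ge i}c_j^2,\qquad\|r_i\|^2>\eta^2\ell\sum_{j<i}c_j^2 .$$
Hence $\|r_i\|^2\ge\eta^2\ell E/2$.

By (8), $\langle\bar w_j,r_i\rangle=0$ unless $j\in\{i-1,i\}$. By induction, $J^tr_0\in\operatorname{span}\{\bar w_0,\dots,\bar w_{t-1}\}$ for $1\le t<m$. So, for a residual polynomial $\varphi$ of degree $d<m$, the vector $\varphi(J)r_0$ is a combination of $r_0,\dots,r_d$ with coefficients summing to $1$. These vectors are orthogonal, and the Cauchy–Schwarz inequality gives
$$\frac{\eta^2\ell E}{2(d+1)}\le\|\varphi(J)r_0\|^2\le E\max_{\theta\in\Theta}\theta\varphi(\theta)^2 .$$
As $E>0$, condition (3) fails.

**Part 2.** The final stored subspace $\bar V$ is the orthogonal sum of the subspaces $W$ of all calls. Let $\bar J$ be the direct sum of their operators $J$. For $x\in\bar V$, summing over all stored pairs, we have $x=\sum\langle w,x\rangle p$, and hence
$$Bx=\sum\langle w,x\rangle w,\qquad\bar Jx=\sum\langle\bar w,x\rangle\bar w .$$
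By (8), $\bar w=w$ except for the last pair of each call. So $Bx=\bar Jx$ on a subspace of $\bar V$ of codimension at most $2K$.

Suppose that an interval $(a-\delta,a+\delta)$ contains $M$ Ritz values. The corresponding eigenvectors of $\bar J$ span a space of dimension $M$. It has a subspace of dimension at least $M-2K$ whose nonzero vectors satisfy
$$\|(B-aI)x\|=\|(\bar J-aI)x\|<\delta\|x\| .$$
By the Courant–Fischer theorem for $(B-aI)^2$, the matrix $B$ has at least $M-2K$ eigenvalues in the interval. An unbounded interval is an increasing union of bounded ones, so the claim holds for it too. $\square$

### A.3 Proof of Theorem 4.2

Take $D$, $\rho$ and the intervals $I_i$ from Lemma 3.2. Let call $j$ make $m_j$ products and have $\nu_{j,i}$ Ritz values in $I_i$. Apply Lemma 3.2 to these Ritz values. By part 1 of Lemma 4.1, the resulting polynomial has degree at least $m_j$. By part 2, $\sum_j\nu_{j,i}\le s+2K$ for every $i$. Summing (2) over the calls, we obtain
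$$\sum_jm_j\le CD\Big[K\ln\frac{2D\rho}\eta+(s+2K)\Big(\ln(2\rho)+\sum_{i=1}^D\frac1i\Big)\Big].$$
The harmonic sum is at most $1+\ln D$, and the theorem follows. $\square$

### A.4 Proof of Theorem 4.3

Put $A_k=\frac{k(k+1)}{8L}$. Then $A_{k+1}=A_k+a_{k+1}$, $\gamma_k=a_{k+1}/A_{k+1}$ and $La_{k+1}^2/A_{k+1}\le\frac12$. Write $g_k=\nabla f(y_k)$, $d_k=v_k-x^\star$ and $\Delta_k=A_k(f(x_k)-f^\star)$. Smoothness and convexity give
$$A_{k+1}f(x_{k+1})\le A_{k+1}f(y_k)-a_{k+1}\langle g_k,h_k\rangle+\tfrac14\|h_k\|_B^2,$$
$$A_{k+1}f(y_k)\le A_kf(x_k)+a_{k+1}f^\star+a_{k+1}\langle g_k,d_k\rangle .$$
Since $d_{k+1}=d_k-h_k$, adding these inequalities yields
$$\Delta_{k+1}-\Delta_k\le a_{k+1}\langle g_k,d_{k+1}\rangle+\tfrac14\|h_k\|_B^2 .$$
By construction, $a_{k+1}g_k=Bh_k+e_{k+1}-e_k$. Therefore
$$a_{k+1}\langle g_k,d_{k+1}\rangle=\tfrac12\|d_k\|_B^2-\tfrac12\|d_{k+1}\|_B^2-\tfrac12\|h_k\|_B^2+\langle e_{k+1},d_{k+1}\rangle-\langle e_k,d_k\rangle+\langle e_k,h_k\rangle .$$
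Young's inequality and (4) give
$$\langle e_k,h_k\rangle\le2\|e_k\|_{B^{-1}}^2+\tfrac18\|h_k\|_B^2,\qquad2\|e_{k+1}\|_{B^{-1}}^2\le\tfrac18\|h_k\|_B^2 .$$
Hence the sequence
$$\Phi_k=\Delta_k+\tfrac12\|d_k\|_B^2-\langle e_k,d_k\rangle+2\|e_k\|_{B^{-1}}^2$$
is nonincreasing. As $\Delta_k\le\Phi_k\le\Phi_0=\frac12\|d_0\|_B^2$, we obtain (5).

If $\mu=0$, then $2N$ iterations suffice. Let $\mu>0$. By (5), a stage that starts at $B$-distance $r$ from $x^\star$ ends with $f-f^\star\le\mu r^2/4$. By strong convexity, it halves the squared distance. After $t$ stages, $f-f^\star\le2^{-t-1}\mu R^2$. Thus at most $\log_2(\mu R^2/\epsilon)$ stages suffice. Each has at most $5\sqrt{L/\mu}$ iterations, for a total of at most $8N$.

Finally, apply Theorem 4.2 with $K\le8N$, $s=N$ and $\eta=\frac14$. $\square$

### A.5 Proof of Theorem 5.1

Let $m=s/2$, $D=D_s$ and $B=\operatorname{Diag}(\lambda)$. For $0\le j<s$, let $E_j$ be spanned by the coordinate vectors with indices congruent to $j$ modulo $s$. Each $E_j$ has dimension at least $2$.

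**The links.** We claim that there are $u_j,v_j\in E_j$ with
$$\|u_j\|^2=\|v_j\|^2=\tfrac13,\qquad\langle u_j,v_j\rangle=\tfrac16,\qquad\langle u_j,B^tv_j\rangle=0\quad(1\le t<D). \tag{9}$$
For $D=1$ this is clear, so let $D\ge2$. Any $s$ consecutive indices meet the class $j$. Hence no residual polynomial of degree below $D$ is bounded by $\frac12$ on the eigenvalues of this class. In other words, the $\ell_\infty$-distance in $E_j$ from the all-ones vector to the span of the vectors $(\lambda_i^t)_i$, $1\le t<D$, exceeds $\frac12$. By duality, there is $w\in E_j$ with
$$\sum_i|w_i|=1,\qquad\sum_iw_i>\tfrac12,\qquad\sum_iw_i\lambda_i^t=0\quad(1\le t<D).$$
The equation for $t=1$ shows that $w$ has at least two nonzero coordinates.

Take the unit vectors with coordinates $\sqrt{|w_i|}$ and $\operatorname{sign}(w_i)\sqrt{|w_i|}$. They satisfy the last condition in (9), and the cosine of their angle exceeds $\frac12$. Multiply one nonzero coordinate of the first vector by $c\ge1$, and divide the same coordinate of the second by $c$. This preserves all coordinatewise products, while the cosine tends to $0$ as $c\to\infty$. Choosing $c$ so that the cosine equals $\frac12$, and rescaling, we obtain (9).

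**The objective.** For $1\le j<s$, let $z_j=v_{j-1}+u_j$ and $b_j=B^{1/2}z_j$. Let $Z$ be the matrix with columns $z_j$. By (9),
$$\Gamma:=Z^\top Z=I-\tfrac16\Delta,\qquad\Delta=\operatorname{tridiag}(-1,2,-1),$$
so $0\prec\Gamma\prec I$. Define
$$H=LI-(L-\mu)ZZ^\top,\qquad A=B^{1/2}HB^{1/2}=LB-(L-\mu)\sum_jb_jb_j^\top .$$
Then $\mu B\prec A\preceq LB$. Also $HZ=ZM$, where $M=\mu I+\frac{L-\mu}6\Delta$.

If $\mu=0$, put $\xi_j=s-j$. If $\mu>0$, put $\xi_j=\sinh((s-j)\omega)$, where $\omega>0$ solves $2\cosh\omega-2=6\mu/(L-\mu)$. In both cases, $(M\xi)_j=0$ for $2\le j<s$. Set
$$x^\star=B^{-1/2}Z\xi,\qquad b=Ax^\star=B^{1/2}ZM\xi,\qquad f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle .$$
The vector $b$ is a multiple of $b_1$, and $\|x^\star\|_B\le\|\xi\|$. Since we may rescale $\xi$, it is enough to consider $R=\|\xi\|$.

**The reachable subspaces.** Let
$$X_t=\operatorname{span}\{B^ib_j:\ i\ge0,\ 1\le j<s,\ (j-1)D+i<t\}.$$
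Then $b\in X_1$ and $BX_t\subseteq X_{t+1}$. The number $\langle b_k,B^ib_j\rangle=\langle z_k,B^{i+1}z_j\rangle$ vanishes if $k\ge j+2$. By (9), it also vanishes if $k=j+1$ and $i+1<D$. So it can be nonzero only when $(k-1)D\le(j-1)D+i+1$. Consequently,
$$b_k\perp X_t\quad\text{if }(k-1)D>t. \tag{10}$$
For all other $k$ we have $b_k\in X_{t+1}$. Hence $AX_t\subseteq X_{t+1}$.

**The error on these subspaces.** Let $t<(m-1)D$ and $x\in X_t$. Put $y=B^{1/2}(x^\star-x)$ and $\zeta=Z^\top y$. The range of $Z$ is invariant under $H$, and the projection of $y$ onto it is $Z\Gamma^{-1}\zeta$. Since $M$ and $\Gamma$ commute,
$$f(x)-f^\star=\tfrac12\langle Hy,y\rangle\ge\tfrac12\langle M\Gamma^{-1}\zeta,\zeta\rangle\ge\tfrac12\langle M\zeta,\zeta\rangle .$$
For $m\le k<s$, relation (10) and $(M\xi)_k=0$ give $\zeta_k=(\Gamma\xi)_k=\frac L{L-\mu}\xi_k$.

If $\mu=0$, then, with $\zeta_s=0$,
$$f(x)-f^\star\ge\frac L{12}\sum_{k=m}^{s-1}(\zeta_k-\zeta_{k+1})^2=\frac{Ls}{24},\qquad\|\xi\|^2\le\frac{s^3}3 .$$
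If $\mu>0$, put $S=\sum_{i=1}^m\sinh^2(i\omega)$. Then
$$f(x)-f^\star\ge\frac\mu2S,\qquad\|\xi\|^2\le2\sum_{i=1}^m\sinh^2(2i\omega)\le8\cosh^2(m\omega)\,S\le8e^{s\omega}S .$$
Moreover, $\omega^2\le2\cosh\omega-2\le12\mu/L$. In both cases, (6) holds for all $x\in X_t$.

It follows that $X_{t+1}\ne X_t$ for $1\le t<(m-1)D$. Otherwise $X_t$ would be an $A$-invariant subspace containing $b$, and so it would contain $x^\star=A^{-1}b$.

**Arbitrary methods.** For an orthogonal matrix $U$, consider the instance $(f(U^\top\cdot),\,UBU^\top)$. It satisfies Assumption 2.1 and has spectrum $\lambda$. We may assume that the method makes exactly $T$ queries, and we regard its output as point number $T+1$. We show by induction on $t\le T+1$ that, for some $U_t$, the first $t$ points on the instance $U_t$ lie in $U_tX_{2t}$.

For $t=0$, take $U_0=I$. Suppose that the claim holds for some $t\le T$. The answers to the first $t$ queries depend only on the restriction of $U_t$ to $X_{2t+1}$, and they determine the next point. Since $X_{2t+2}$ is strictly larger than $X_{2t+1}$, there is an orthogonal $U_{t+1}$ that agrees with $U_t$ on $X_{2t+1}$ and for which $U_{t+1}X_{2t+2}$ contains this point. This completes the induction.

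Thus the output lies in $U_{T+1}X_{2T+2}$. As $2T+2<(m-1)D$, it satisfies (6). $\square$

### A.6 Proofs of Theorem 5.2 and Proposition 5.3

The upper bound in Theorem 5.2 is Theorem 4.3 with $\ell=\lambda_n$.

For the lower bound, take $s=2\lfloor N/20\rfloor\le N/10$. Since $N\ge200$, rounding up in (1) changes the value by less than one percent. If $\mu=0$, then $LR^2/(8s^2)>\epsilon$. If $\mu>0$, then $4s\sqrt{\mu/L}<\frac12\ln(\mu R^2/\epsilon)$, so the bound in (6) exceeds $\frac1{16}\sqrt{\mu R^2\epsilon}\ge\epsilon$. Theorem 5.1 therefore gives $2\mathcal C(\lambda)+2\ge(\frac s2-1)D_s$. Hence
$$\mathcal C(\lambda)\ge\frac12\Big(\frac N{20}-4\Big)D_s\ge\frac{ND_s}{80}\ge\frac{ND_N}{80}. \tag{11}$$

For Proposition 5.3, take the eigenvalue $\delta=40^{-k}$ with multiplicity $N-1$, and the eigenvalues $1+i/k$, $0\le i\le k$, each with multiplicity $N$. Then $\lambda_{n-N+1}=1$, and the polynomial $1-2x/3$ shows that $D_N=1$. All multiplicities are at least $s$, so $D_s=D_1$.

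Let $q$ be a residual polynomial of degree at most $k$, bounded by $\frac12$ at the points $1+i/k$. Lagrange interpolation gives, for complex $|z|\le1$,
$$|q(z)|\le\frac12\sum_{i=0}^k\frac{(3k)^k}{i!\,(k-i)!}=\frac{(6k)^k}{2\,k!}\le\frac{17^k}2 .$$
By the Schwarz lemma, $|q(\delta)-1|\le17^k\delta<\frac12$. Thus $D_s>k$, and (11) gives $\mathcal C(\lambda)\ge Nk/80$. $\square$

### A.7 Verification of the Examples

*Example 3.4.* Multiply the Chebyshev residual polynomial for $[\lambda_{n-s+1},\lambda_{t+1}]$ by $\prod_{1\le j\le t/s}(1-x/\lambda_{js})$. The new factors lie in $[0,1]$ on this interval. Any $s$ consecutive indices either meet $\{t+1,\dots,n-s+1\}$, or lie in $\{1,\dots,t\}$ and contain a multiple of $s$.

*Example 3.5.* The upper bound is Example 3.4 with $t=0$. Let $q$ attain $D_s$, and put $M=\max_{[0,n]}|q|\ge1$. Every point of $[0,n]$ is within distance $s$ of a point where $|q|\le\frac12$. Markov's inequality gives $|q'|\le2D_s^2M/n$ on $[0,n]$. Hence $M/2\le M-\frac12\le2sD_s^2M/n$, which is the lower bound.

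*Example 3.6.* By alternation, every residual polynomial of degree at most $t$ has modulus at least $1/T_t\big(\frac{\kappa+1}{\kappa-1}\big)$ at one of the extremal points. Here $T_t$ is the Chebyshev polynomial, and
$$T_t\Big(\frac{\kappa+1}{\kappa-1}\Big)=\cosh\big(t\ln(1+1/t)\big)<\cosh1<2 .$$
So $D_1>t$. For the upper bound, take
$$q(x)=\Big(1-\frac{2x}3\Big)\Big(1-\frac x{2\kappa}\Big)^u\prod_y\Big(1-\frac xy\Big),$$
where $y$ runs over every $s$-th eigenvalue in $(2,\kappa)$, and $u=1+\lceil(1+t/s)\log_2(2\kappa)\rceil$. Then $|q|\le\frac13$ on $[1,2]$, and $|q|\le2^{-u}(2\kappa)^{1+t/s}\le\frac12$ on $[\kappa,2\kappa]$. Any $s$ consecutive eigenvalues include a point of one of these two intervals or one of the roots $y$. $\square$
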